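# Lower Bounds for Linear Matrix Inequality Descriptions of the Ky Fan and Nuclear Norm Cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the least order of a Hermitian linear matrix inequality, without auxiliary variables, that describes the epigraph of the Ky Fan $k$-norm on real $m\times n$ matrices, where $m\le n$. For $1\le k<m$, we prove that this order is at least $\binom{m+n-k+1}{k}$. Hence the usual description of the spectral norm cone, of order $m+n$, is optimal for $m\ge2$. The known exterior power description, of order $\binom{m+n}{k}$, is optimal up to a factor $1+o(1)$ when $k<m$ and $k=o(\sqrt n)$. The nuclear norm, $k=m$, behaves differently. For $m<n\le 3m+2$, we prove that the least order is within a factor $n-m$ of $2^{\lfloor (m+n-1)/2\rfloor}$, the order of the spin description. The aspect ratio three is a threshold: when $m\to\infty$ and $n/m$ tends to a larger constant, we construct exponentially smaller descriptions. No symmetry of the matrix inequality is assumed.

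**Key Words:** matrix cones, linear matrix inequalities, Ky Fan norm, nuclear norm, lower bounds

**AMS subject classifications:** 90C22, 90C25, 15A60

## 1 Introduction

We begin by defining the cones and the measure of size studied in this paper. Let $m\le n$, and let $\sigma_1(X)\ge\dots\ge\sigma_m(X)$ be the singular values of $X\in\mathbb R^{m\times n}$. For $1\le k\le m$, the Ky Fan $k$-norm is
$$\|X\|_{(k)}:=\sigma_1(X)+\dots+\sigma_k(X).$$
The cases $k=1$ and $k=m$ are the spectral norm and the nuclear norm $\|\cdot\|_*$.

For a norm $f$ on $\mathbb R^{m\times n}$, a linear matrix inequality (LMI) description of order $N$ of its epigraph is an identity
$$\operatorname{epi}f=\{(t,X)\mid A_0+tA_1+\mathcal A(X)\succeq0\},\tag{1}$$
where $\mathcal A$ is linear and all the matrices are Hermitian of order $N$. Let $N(f)$ be the least such order. We write $N_k(m,n)$ for this number when $f=\|\cdot\|_{(k)}$, and put $N_*(m,n):=N_m(m,n)$. Lower bounds on $N(f)$ also apply to real symmetric descriptions, and a Hermitian description gives a real one of twice the order.

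Ding, Sun and Toh [7] introduced matrix cone programming over the epigraphs of five matrix norms. Their treatment of the spectral norm cone, including its hyperbolicity [7, Proposition 4.1], uses the description
$$tI+\mathcal B(X)\succeq0,\qquad \mathcal B(X):=\begin{bmatrix}0&X\\X^T&0\end{bmatrix}.\tag{2}$$
They reach the nuclear norm cone by duality, and they propose the Ky Fan cones for further study. They also argue that these cones should be handled in their own spaces, particularly when $m\ll n$. We ask how far the device (2) can be taken. Can its order be reduced, and how large must its counterparts for the other Ky Fan norms be?

Auxiliary variables are not allowed in (1). With such variables, every Ky Fan cone has a description of order $O(m+n)$ [2, Chapter 4].

**Known descriptions.** Exterior powers of $\mathcal B(X)$ give
$$N_k(m,n)\le\binom{m+n}{k};\tag{3}$$
see Sanyal, Sottile and Sturmfels [14] and Kobert and Scheiderer [8, Remark 8.10]. For square matrices, Saunderson, Parrilo and Willsky [15] used spin representations to describe the nuclear norm ball with order $2^m$. Their construction extends to $m<n$ with order $2^\rho$ (cf. [8, Lemma 4.6]), where
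$$\rho:=\lfloor (m+n-1)/2\rfloor .$$

**Known lower bounds.** The order of a description is at least the number of facets of any polyhedral section [15, Lemma 5.1]. The diagonal section gives $N_k(m,n)\ge2^k\binom mk$. This settles the spectral and nuclear norms of square matrices [15], but it does not depend on $n$.

Kummer [9] proved lower bounds for the Euclidean ball, which is the case $m=1$. Li and Shu [10] recently settled that case for real descriptions. They showed that the order exceeds the dimension of the set of extreme points of the polar body. Their bound is $m+n-1$ for the spectral norm, and it is at most $k(m+n)$ for the Ky Fan $k$-norm.

To our knowledge, these are the best earlier bounds. For fixed $k$ and $m$, they leave a gap between $n$ and $n^k$. For the nuclear norm with $n=3m$, they leave a gap between about $2^m$ and $4^m$. We close the first gap for $k<m$, and the second up to a linear factor. Specifically, we prove the following.

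- If $1\le k<m\le n$, then
$$\binom{m+n-k+1}{k}\le N_k(m,n)\le\binom{m+n}{k}.$$
In particular, (2) has the least possible order when $m\ge2$.
- If $m<n\le3m+2$, then
$$\frac{2^\rho}{n-m}\le N_*(m,n)\le2^\rho .$$
- For all $m<n$, we have $N_*(m,n)\le\sum_{j=0}^m\binom\rho j$. Together with our lower bound, this shows that when $m\to\infty$ and $n/m\to\alpha\in[1,\infty)$, the relation $\log_2N_*(m,n)\sim(m+n)/2$ holds if and only if $\alpha\le3$.

The two lower bounds have different sources. For $k<m$, a row that the norm locally ignores supplies operators that separate eigenvectors. For $k=m$ no such row exists, and we bound instead the rank of a polynomial kernel that vanishes on pairs of intersecting isotropic subspaces.

Three ingredients of the second argument are borrowed:

- reducing a rank problem to a Borel fixed point, as in border apolarity [6] and, in a related form, in the work of Andrews and Forbes on determinantal ideals [1];
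- the configuration of complementary subsets from the two families theorem [3, 11];
- Lubell's averaging over orderings [12].

Section 2 collects the preliminaries. Section 3 treats the case $k<m$, and Section 4 treats the nuclear norm. Section 5 records what remains open. Two technical proofs are given in the Appendix.

We use the following notation.

- $[b]:=\{1,\dots,b\}$, and $\mathrm i$ is the imaginary unit.
- $\lambda_1(A)$ is the largest eigenvalue of a Hermitian matrix $A$.
- $Z^T$ is the transpose of $Z$, without conjugation, and $Z^*$ is the conjugate transpose.
- $u_R$ is the subvector of $u$ indexed by $R$.
- A property holds *generically* if it holds on a nonempty Zariski open set.

## 2 Preliminaries

### 2.1 Linear representations of norms

A linear map $L$ from $\mathbb R^{m\times n}$ to the Hermitian matrices of order $N$ is said to *represent* $f$ if $\lambda_1(L(X))=f(X)$ for all $X$. The next two facts are standard in the theory of spectrahedra; see [13].

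**Lemma 2.1** *For a norm $f$, the number $N(f)$ is the least order of a map that represents $f$.*

**Proof.** A representing map gives the description $tI-L(X)\succeq0$. Conversely, suppose that (1) holds, and put $A:=A_0+A_1$. Then $A\pm\mathcal A(X)\succeq0$ for all small $X$. Hence $A\succeq0$ and $\ker A\subseteq\ker\mathcal A(X)$ for all $X$. On the range of $A$, define $L(X):=-A^{-1/2}\mathcal A(X)A^{-1/2}$. Then $\lambda_1(L(X))\le1$ if and only if $f(X)\le1$, and positive homogeneity gives the result. □

**Lemma 2.2** *Let $L$ represent $f$, and let $\mathcal X\subseteq\mathbb R^{m\times n}$ be a subspace. Suppose that $f$ agrees with a linear function $\psi$ on a neighborhood in $\mathcal X$ of a point $X_0\in\mathcal X$. Then there exists $v\ne0$ such that $L(X)v=\psi(X)v$ for all $X\in\mathcal X$.*

**Proof.** Put $M(X):=\psi(X)I-L(X)$, and choose $v\neq0$ with $M(X_0)v=0$. Near $X_0$ in $\mathcal X$, we have $M(X)\succeq0$. The linear function $v^*M(X)v$ therefore has a local minimum at $X_0$, so it vanishes on $\mathcal X$. Positive semidefiniteness gives $M(X)v=0$ near $X_0$, and linearity extends this to $\mathcal X$. □

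### 2.2 Kernels and their ranks

A *kernel* is a function $K:S\times S'\to\mathbb C$. Its *rank* is the dimension of the span of the functions $K(s,\cdot)$, $s\in S$. Equivalently, it is the least number of terms in an expression $K(s,s')=\sum_j\varphi_j(s)\psi_j(s')$. Substitutions made separately in the two arguments do not increase the rank. The rank of a block diagonal kernel is the sum of the ranks of its blocks.

We need the following form of Borel's fixed point theorem [4, Theorem 10.4].

**Proposition 2.1** *Let a connected solvable algebraic group act linearly and algebraically on a finite dimensional complex vector space. Then every invariant Zariski closed cone other than $\{0\}$ contains a common eigenvector of the group.*

We also use these standard facts on orthogonal groups [4, 5]. The group $SO(n,\mathbb C)$ is irreducible, and $SO(n,\mathbb R)$ is Zariski dense in it. For $n\ge3$, the stabilizer in $SO(n,\mathbb C)$ of a nonzero isotropic vector is connected. By Witt's theorem, an isometry between two subspaces of a nondegenerate quadratic space extends to the whole space.

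## 3 The epigraphs of the spectral and Ky Fan norms

The argument of this section allows weights. Let $1\le k<m\le n$ and
$$f(X):=\sum_{l=1}^kw_l\sigma_l(X),\qquad w_1\ge\dots\ge w_k>0.\tag{4}$$
Let $L$ represent $f$, and write $A(u,x):=L(ux^T)$.

**Lemma 3.1** *Let $u_1,\dots,u_k\in\mathbb R^m$ and $x_1,\dots,x_k\in\mathbb R^n$ be orthonormal systems. Then there exists $v\ne0$ such that*
$$A(u_l,x_l)v=w_lv\quad\text{for } l\in[k],\tag{5}$$
$$A(u,x)v=0\quad\text{whenever } u\perp u_1,\dots,u_k\ \text{ and }\ x\perp x_1,\dots,x_k .\tag{6}$$

**Proof.** Let $\mathcal X$ consist of the matrices $\sum_ls_lu_lx_l^T+X'$, where $u_l^TX'=0$ and $X'x_l=0$ for all $l$. Where $s_1>\dots>s_k>\sigma_1(X')$, the norm $f$ equals $\sum_lw_ls_l$. Apply Lemma 2.2. □

Call a pair of unit vectors $(u,x)$ *regular* if, for every $l\in[k]$, it minimizes $\dim\ker(A(u,x)-w_lI)$ over all pairs of unit vectors. Since $m,n\ge2$, the product of the two spheres is a connected analytic manifold. The nonregular pairs lie in a proper analytic subset, so they have measure zero.

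**Lemma 3.2** *Let $(u,x)$ be regular, and let $u'\perp u$ be a unit vector. Then $A(u',x)$ is injective on $\ker(A(u,x)-w_lI)$ for every $l\in[k]$.*

**Proof.** Let $\mu$ be the dimension of this kernel. Suppose that it contains $v\ne0$ with $A(u',x)v=0$. For $u_\theta:=u\cos\theta+u'\sin\theta$, we have
$$A(u_\theta,x)v=(w_l\cos\theta)\,v.$$
Fix a small interval around $w_l$. For small $\theta$, the matrix $A(u_\theta,x)$ has exactly $\mu$ eigenvalues in this interval, counted with multiplicity. By regularity, at least $\mu$ of them equal $w_l$. For small $\theta\ne0$, however, $w_l\cos\theta$ is a different eigenvalue in the interval. This is a contradiction. □

For integers $r,a,d\ge0$, define $D(r,a,d)$ by
$$\sum_{r\ge0}D(r,a,d)\,\tau^r=(1-2\tau)^{-a-1}(1-\tau)^{-d}.$$
Then $D(0,a,d)=1$ and $D(r,0,0)=2^r$. For $r\ge1$, we have
$$D(r,a,d)=2D(r-1,a,d)+D(r,a-1,d)\qquad(a\ge1),\tag{7}$$
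$$D(r,0,d)=D(r-1,0,d)+D(r,0,d-1)\qquad(d\ge1).\tag{8}$$

**Theorem 3.1** *Let $1\le k<m\le n$, and let $f$ be given by (4). Then*
$$N(f)\ge D(k,m-k,n-m)\ge\binom{m+n-k+1}{k}.$$

**Proof.** Choose orthonormal bases $\bar u_1,\dots,\bar u_m$ and $\bar x_1,\dots,\bar x_n$ such that all the pairs $(\bar u_i,\bar x_j)$ are regular. Almost every choice has this property.

A *matching* is a sequence of at most $k$ triples $(i_l,j_l,\varepsilon_l)\in[m]\times[n]\times\{\pm1\}$ with distinct rows $i_l$ and distinct columns $j_l$. For each matching $\pi$ of length $k$, fix a vector $v_\pi$ given by Lemma 3.1 with $u_l=\bar u_{i_l}$ and $x_l=\varepsilon_l\bar x_{j_l}$.

Now let $\pi$ have length $k-r$. Let $R$ and $J$ be sets of rows and columns not used by $\pi$, with
$$|R|=r+a,\qquad |J|=r+a+d,\qquad a,d\ge0 .$$
Let $V(\pi,R,J)$ be the span of all $v_{\pi'}$, where $\pi'$ is obtained by appending to $\pi$ a further $r$ triples with rows in $R$ and columns in $J$. We show by induction on $|J|$ that
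$$\dim V(\pi,R,J)\ge D(r,a,d).\tag{9}$$

This is clear for $r=0$. For $r\ge1$, choose $i\in R$ and $j\in J$, and put $w:=w_{k-r+1}$. Let $\pi_\pm$ be $\pi$ followed by $(i,j,\pm1)$, and define
$$V_\pm:=V(\pi_\pm,R\setminus\{i\},J\setminus\{j\}).$$
These are subspaces of $V(\pi,R,J)$, each of dimension at least $D(r-1,a,d)$. By (5), the matrix $A(\bar u_i,\bar x_j)$ acts on $V_\pm$ as $\pm w$. We consider three cases.

*Case 1: $a=d=0$.* The spaces $V_+$ and $V_-$ are orthogonal, which gives (9).

*Case 2: $a\ge1$.* By (6), the matrix $A(\bar u_i,\bar x_j)$ vanishes on $V_0:=V(\pi,R\setminus\{i\},J\setminus\{j\})$. Hence $V_+$, $V_-$ and $V_0$ are mutually orthogonal. Since $\dim V_0\ge D(r,a-1,d)$, relation (7) gives (9).

*Case 3: $a=0$ and $d\ge1$.* The rows of $\pi$ and $R$ together number $k<m$, so there is another row $i'$. By (6), the matrix $A(\bar u_{i'},\bar x_j)$ vanishes on $V':=V(\pi,R,J\setminus\{j\})$. By Lemma 3.2, it is injective on $V_+$. Thus $V'\cap V_+=\{0\}$. Since $\dim V'\ge D(r,0,d-1)$, relation (8) gives (9).

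Taking $\pi$ empty, $R=[m]$ and $J=[n]$ proves the first inequality of the theorem. For the second, note that $(1-2\tau)^{-1}$ dominates $(1-\tau)^{-2}$ coefficientwise, because $2^r\ge r+1$. So $D(k,m-k,n-m)$ is at least the coefficient of $\tau^k$ in $(1-\tau)^{-(m+n-2k+2)}$. This coefficient is $\binom{m+n-k+1}{k}$. □

**Theorem 3.2** *If $1\le k<m\le n$, then*
$$\Big(1-\frac{k(k-1)}{m+n-k+1}\Big)\binom{m+n}{k}\le\binom{m+n-k+1}{k}\le N_k(m,n)\le\binom{m+n}{k}.$$
*The same bounds hold for real symmetric descriptions. In particular, $N_1(m,n)=m+n$ for $2\le m\le n$.*

**Proof.** We recall the construction behind (3). Let $\mathcal B(X)$ act on $\bigwedge^k\mathbb R^{m+n}$ as a derivation. The resulting real symmetric matrix is linear in $X$, and its eigenvalues are the sums of $k$ eigenvalues of $\mathcal B(X)$ with distinct indices. The largest such sum is $\|X\|_{(k)}$.

The middle inequality is Theorem 3.1. Finally, the ratio of the two binomial coefficients is
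$$\prod_{l=0}^{k-1}\Big(1-\frac{k-1}{m+n-l}\Big)\ge1-\frac{k(k-1)}{m+n-k+1}.\qquad\square$$

**Remark 1** The Ky Fan cone is the closed hyperbolicity cone of $\prod\big(t-\sum_{i\in I}\varepsilon_i\sigma_i(X)\big)$, where the product runs over the $k$-subsets $I\subseteq[m]$ and all signs. This product is symmetric and even in the singular values, so it is a polynomial in $(t,X)$. Its degree $2^k\binom mk$ does not depend on $n$. The growth in Theorem 3.2 is therefore not explained by the degree of the boundary.

## 4 The epigraph of the nuclear norm

We first show that the spin description can be truncated.

**Proposition 4.1** *If $1\le m<n$, then $N_*(m,n)\le\sum_{j=0}^m\binom\rho j\le2^\rho$.*

**Proof.** On the exterior algebra of $\mathbb C^{\rho+1}$, let $a_l$ denote multiplication by the $l$-th basis vector. The $2\rho+2\ge m+n$ operators $a_l+a_l^*$ and $\mathrm i(a_l-a_l^*)$ are anticommuting Hermitian involutions. Choose distinct operators $\gamma_1,\dots,\gamma_m,\gamma_1',\dots,\gamma_n'$ among them, with
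$$\gamma_l=a_l+a_l^*,\qquad\gamma_l'=\mathrm i(a_l-a_l^*)\qquad(l\in[m]).$$
Write $\gamma(u):=\sum_l u_l\gamma_l$ and $\gamma'(x):=\sum_j x_j\gamma'_j$, and define the linear map $L$ by $L(ux^T):=\mathrm i\gamma(u)\gamma'(x)$. For unit vectors $u$ and $x$, this is a Hermitian involution. Hence $\lambda_1(L(X))\le\|X\|_*$.

Let $Q\in\mathbb R^{m\times n}$ satisfy $QQ^T=I$, and put $c(u):=\gamma(u)-\mathrm i\gamma'(Q^Tu)$. Since $c(u)^2=0$ for all $u$, these operators anticommute. They all annihilate
$$v(Q):=c(e_1)\cdots c(e_m)\,1,$$
where $1$ is the unit of the exterior algebra. For a unit vector $u$, the equation $\gamma(u)c(u)v(Q)=0$ reads $L(uu^TQ)v(Q)=v(Q)$. Thus
$$L(PQ)v(Q)=\operatorname{Tr}(P)\,v(Q)\quad\text{for all symmetric }P.$$

The vector $v(Q)$ lies in the sum $V$ of the exterior powers of degrees $m,m-2,m-4,\dots$, and $\dim V=\sum_{j=0}^m\binom\rho j$ by Pascal's rule. Moreover, $v([I\ \ 0])=2^ma_1\cdots a_m1\ne0$. The manifold $\{Q\mid QQ^T=I\}$ is connected because $m<n$. So the polynomial map $v$ is nonzero on a dense subset of it.

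By the polar decomposition, the compression of $L(X)$ to $V$ has largest eigenvalue $\|X\|_*$ for a dense set of $X$. By continuity, this holds for all $X$. □

For fixed $m$ and $n\to\infty$, this upper bound is $(2^{-m}+o(1))\binom{m+n}m$. The assumption $k<m$ in Theorem 3.2 is therefore necessary.

We now turn to the lower bound. The next result reduces it to the case $n=3m+1$. We use the convention $N_*(0,n):=1$.

**Proposition 4.2** *For $1\le m\le n$, we have $N_*(m,n+1)\ge N_*(m,n)\ge2N_*(m-1,n-1)$.*

**Proof.** The first inequality follows by restriction. For the second, let $L$ represent the nuclear norm. For $\varepsilon=\pm1$, let $V_\varepsilon$ be the eigenspace of $L(\operatorname{diag}(\varepsilon,0))$ for its largest eigenvalue $1$. These two spaces are nonzero and orthogonal, which settles the case $m=1$.

For $m\ge2$ and $X'\in\mathbb R^{(m-1)\times(n-1)}$, we have
$$\lambda_1\big(L(\operatorname{diag}(\varepsilon,X'))\big)=\lambda_1\big(L(\operatorname{diag}(\varepsilon,0))\big)+\lambda_1\big(L(\operatorname{diag}(0,X'))\big).$$
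A top eigenvector of the matrix on the left is thus a top eigenvector of both matrices on the right. Hence the compression of $X'\mapsto L(\operatorname{diag}(0,X'))$ to either $V_\varepsilon$ represents $\|X'\|_*$. □

Let $m\ge1$, and equip $\mathbb C^{4m+1}$ with a nondegenerate symmetric bilinear form. All such forms are equivalent. Let $\Omega$ be the set of complex $m\times(4m+1)$ matrices of rank $m$ on whose row space the form vanishes. By Witt's theorem, $SO(4m+1,\mathbb C)$ acts transitively on $\Omega$, so $\Omega$ is irreducible.

For an integer $c\ge0$, let $\mathcal P_c$ be the finite dimensional space of restrictions to $\Omega$ of polynomials $\varphi$ that satisfy
$$\varphi(gF)=(\det g)^c\varphi(F)\quad\text{for all }g\in GL(m,\mathbb C).$$
Call a kernel $K$ on $\Omega\times\Omega$ *admissible* if it is a nonzero element of some $\mathcal P_c\otimes\mathcal P_c$, and $K(F,F')=0$ whenever the row spaces of $F$ and $F'$ have a nonzero vector in common.

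**Proposition 4.3** *There is an admissible kernel of rank at most $N_*(m,3m+1)$.*

**Proof.** See the Appendix. □

We next put admissible kernels into a normal form. Use coordinates $(x,y,z)\in\mathbb C^{2m}\times\mathbb C\times\mathbb C^{2m}$ in which the bilinear form is $x\cdot z'+z\cdot x'+yy'$. For $F,F'\in\Omega$, write
$$\begin{bmatrix}F\\F'\end{bmatrix}=[X\ \ y\ \ Z],\qquad X,Z\in\mathbb C^{2m\times2m},\quad y\in\mathbb C^{2m}.$$
Let $C$ be the $m\times m$ matrix of pairings between the rows of $F$ and the rows of $F'$. Then
$$XZ^T+ZX^T+yy^T=\mathcal B(C).\tag{10}$$

**Proposition 4.4** *For every admissible kernel there is an admissible kernel $K$ of no larger rank with the following form. There are an integer $a\in\{0,\dots,m\}$ and a polynomial $p$ on $\mathbb C^{2m\times(m+a)}\times\mathbb C^{m\times m}$ such that*

*(i) $K(F,F')=p(\widehat X,C)$, where $\widehat X$ consists of the first $m+a$ columns of $X$;*

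*(ii) if $a>0$, then $p(\widehat X,C)=0$ whenever $\operatorname{rank}\widehat X<m+a$;*

*(iii) $p(\operatorname{diag}(g,g')\widehat X,\,gCg'^T)=(\det g\det g')^c\,p(\widehat X,C)$ for all $g,g'\in GL(m,\mathbb C)$.*

**Proof.** Consider the elements of $\mathcal P_c\otimes\mathcal P_c$ that vanish on intersecting pairs and have rank at most that of the given kernel. They form a Zariski closed cone, which is invariant under the simultaneous action of $SO(4m+1,\mathbb C)$ on both arguments. By Proposition 2.1, this cone contains an eigenvector $K$ of the Borel subgroup generated by the maps
$$[X\ \ y\ \ Z]\mapsto[XT\ \ \ y\ \ \ ZT^{-T}],\tag{11}$$
$$[X\ \ y\ \ Z]\mapsto\big[X\ \ \ y+X\beta\ \ \ Z-y\beta^T+X(S-\tfrac12\beta\beta^T)\big].\tag{12}$$
Here $T$ is invertible and upper triangular, $S$ is skew-symmetric, and $\beta\in\mathbb C^{2m}$. The maps (12) are unipotent, so they fix $K$.

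If $X$ is invertible, then by (10) the maps (12) bring $[X\ \ y\ \ Z]$ to $[X\ \ 0\ \ \frac12\mathcal B(C)X^{-T}]$. Therefore
$$(\det X)^\nu K(F,F')=p(X,C)$$
for some polynomial $p$ and some $\nu\ge0$. By irreducibility, this identity holds on all of $\Omega\times\Omega$. Take $\nu$ minimal.

Suppose that $\nu>0$. Let $X$ have rank $2m-1$, with both its upper and lower halves of rank $m$, and let $C$ be arbitrary. Let $\omega\ne0$ satisfy $\omega^TX=0$. A symmetric matrix $M$ has the form $XZ^T+ZX^T$ if and only if $\omega^TM\omega=0$, as one sees by reducing $X$ to $\operatorname{diag}(I,0)$. So (10) is solvable for $Z$ once $y$ is chosen with $(\omega^Ty)^2=\omega^T\mathcal B(C)\omega$. Thus $(X,C)$ comes from a point of $\Omega\times\Omega$, and $p(X,C)=0$. Such matrices $X$ are dense among the singular ones, so $\det X$ divides $p$. This contradicts minimality. Hence $\nu=0$.

By (11), the polynomial $p$ is homogeneous in each column of $X$. It is also unchanged when a multiple of a column is added to a later column. Let $\ell$ be the last column on which $p$ depends, with $\ell=0$ if there is none. If $\ell\ge1$, then $p$ vanishes whenever column $\ell$ is a combination of the earlier columns. By continuity, it vanishes whenever the first $\ell$ columns are dependent.

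Now $a:=\max\{\ell-m,0\}$ gives (i) and (ii). Part (iii) follows from $K\in\mathcal P_c\otimes\mathcal P_c$, since every pair $(X,C)$ with $X$ invertible comes from $\Omega\times\Omega$. □

Part (ii) will give a block diagonal structure, and the next two results will bound the rank of each block. For $b\ge1$, let
$$\mathcal Z_b:=\{C\in\mathbb C^{b\times b}\mid Cu=C^Tu=0\text{ for some }u\ne0\}.$$
A polynomial $q$ on $\mathbb C^{b\times b}$ is said to *cover* $R\subseteq[b]$ if some monomial of $q$ has positive degree in each row indexed by $R$.

**Lemma 4.1** *Let $q\neq0$ vanish on $\mathcal Z_b$. Then, for every ordering of $[b]$, there is a set $H$ contained in the first $b-|H|$ elements such that $q$ covers $[b]\setminus H$.*

**Proof.** See the Appendix. □

Define
$$\mathcal N_b:=\{(Y,W)\in\mathbb C^{b\times(2b+1)}\times\mathbb C^{b\times b}\mid W+W^T+YY^T=0\}.$$

**Proposition 4.5** *Let $q\ne0$ vanish on $\mathcal Z_b$. Then the kernel*
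$$\kappa\big((Y,W),(Y',W')\big):=q(W+W'^T+YY'^T)$$
*on $\mathcal N_b\times\mathcal N_b$ has rank at least $\binom{2b}b$.*

**Proof.** Let $R\subseteq[b]$ and $S\subseteq[2b+1]$ have the same size, and let $s:R\to S$ be the increasing bijection. Let $Y$ have the entry $\tau_i$ in position $(i,s(i))$ for $i\in R$, and zeros elsewhere. Put $W:=-\frac12YY^T$, which is diagonal with entries $-\tau_i^2/2$ for $i\in R$. The coefficient of $\prod_{i\in R}\tau_i$ in $\kappa$ is
$$\phi_{R,S}[q](Y',W'):=\sum_{j:R\to[b]}\Big(\prod_{i\in R}Y'_{j(i),s(i)}\Big)\Big(\prod_{i\in R}\frac{\partial}{\partial C_{i,j(i)}}\,q\Big)(W'^T).\tag{13}$$
By interpolation, this function lies in the span of the functions $\kappa((Y,W),\cdot)$.

On $\mathcal N_b$, the matrix $W'$ and the columns of $Y'$ indexed by $S$ can be prescribed freely. Indeed, at least $b$ columns remain, and every complex symmetric $b\times b$ matrix has the form $GG^T$ with $G$ square. Hence $\phi_{R,S}[q]\ne0$ if and only if $q$ covers $R$.

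Invertible diagonal matrices $\Delta$ act by $C\mapsto\Delta C\Delta$ and by $(Y',W')\mapsto(\Delta Y',\Delta W'\Delta)$. These actions grade the polynomial functions by weights in $\mathbb Z^b$. Let $q^0$ be the nonzero component of $q$ of lexicographically largest weight $\mu$. Since $\mathcal Z_b$ is invariant, $q^0$ vanishes on $\mathcal Z_b$.

The linear operation (13) lowers weights by the indicator vector $1_R$. So if $q^0$ covers $R$, then $\phi_{R,S}[q]$ is nonzero with leading weight $\mu-1_R$. Also, $\phi_{R,S}[q]$ is odd in the columns of $Y'$ indexed by $S$, and even in the other columns. These functions are therefore linearly independent for distinct pairs $(R,S)$.

Let $\mathcal H$ be the family of sets $H\subseteq[b]$ with $|H|\le b/2$ whose complements are covered by $q^0$. We have shown that
$$\operatorname{rank}\kappa\ge\sum_{H\in\mathcal H}\binom{2b+1}{b-|H|}\ge\sum_{H\in\mathcal H}\binom{2b}{b-|H|}.\tag{14}$$

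In a uniformly random ordering of $[b]$, a given set of size $h\le b/2$ lies among the first $b-h$ elements with probability
$$\prod_{i=0}^{h-1}\frac{b-h-i}{b-i}\le\prod_{i=0}^{h-1}\frac{b-i}{b+h-i}=\binom{2b}{b-h}\Big/\binom{2b}b .$$
The set in Lemma 4.1 necessarily has size at most $b/2$. So that lemma, applied to $q^0$, shows that these probabilities sum to at least one over $\mathcal H$. Together with (14), this completes the proof. □

**Theorem 4.1** *Every admissible kernel has rank at least*
$$\min_{a+b=m}\binom{2a}a\binom{2b}b\ge\frac{4^m}{2m+1},$$
*where $a$ and $b$ range over the nonnegative integers.*

**Proof.** We may assume that $K$ has the form in Proposition 4.4. Put $b:=m-a$ and $\ell:=m+a=2a+b$.

*Step 1: a block form on which $p$ is nonzero.* Choose $\widehat X$ of rank $\ell$, with both halves of rank $m$, such that $p(\widehat X,\cdot)\not\equiv0$. The row spaces of the two halves meet in dimension $2m-\ell=b$. By (iii), we may assume that the last $b$ rows of the two halves coincide.

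Choose $C$ with $p(\widehat X,C)\ne0$ whose lower right $b\times b$ block is invertible. Use (iii) again to add combinations of the last $b$ rows of each half to its first $a$ rows, so that $C$ becomes block diagonal. It follows that the polynomial
$$\widetilde p(X_1,X_1',X_2,C_1,C_2):=p\big([X_1;X_2;X_1';X_2],\ \operatorname{diag}(C_1,C_2)\big)$$
is not identically zero. Here semicolons denote vertical stacking, $X_1$ and $X_1'$ have $a$ rows, and $X_2$ has $b$ rows.

Choose a generic basis $\xi_1,\dots,\xi_\ell$ of $\mathbb C^\ell$ and a generic $C_1$. Write $\xi_I$ for the matrix with rows $\xi_i$, $i\in I$. Then, for every $a$-subset $I\subseteq[2a]$ with complement $I^c$ in $[2a]$, the polynomial
$$q_I(C_2):=\widetilde p(\xi_I,\xi_{I^c},\xi_{\{2a+1,\dots,\ell\}},C_1,C_2)$$
is nonzero.

*Step 2: a block diagonal restriction of $K$.* Regard the $\xi_j$ as vectors of $\mathbb C^{4m+1}$ supported on the first $\ell$ of the $x$-coordinates. Let $\zeta_1,\dots,\zeta_\ell$ be the dual basis supported on the first $\ell$ of the $z$-coordinates. The orthogonal complement of all these vectors is nondegenerate of dimension $2b+1$. Let $\eta_1,\dots,\eta_{2b+1}$ be an orthonormal basis of it.

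For $(Y,W)\in\mathcal N_b$, let $G(Y,W)$ be the matrix with rows
$$\xi_{2a+i}+\sum_{s=1}^{2b+1}Y_{is}\eta_s+\sum_{j=1}^bW_{ij}\zeta_{2a+j},\qquad i\in[b].$$
Define
$$F_I(Y,W):=[\xi_I+C_1\zeta_{I^c};\ G(Y,W)],\qquad F'_J(Y',W'):=[\xi_{J^c};\ G(Y',W')]$$
for $a$-subsets $I,J\subseteq[2a]$. These matrices belong to $\Omega$.

If $I\ne J$, then $a>0$ and $I\cap J^c\ne\emptyset$. The corresponding $\widehat X$ then has rank less than $\ell$, so $K(F_I,F_J')=0$ by (ii). If $I=J$, the matrix of pairings is $\operatorname{diag}(C_1,\,W+W'^T+YY'^T)$, and
$$K\big(F_I(Y,W),F'_I(Y',W')\big)=q_I(W+W'^T+YY'^T).$$
We have obtained a block diagonal kernel with $\binom{2a}a$ blocks.

*Step 3: the rank of a block.* If $b=0$, each block is a nonzero constant. Let $b\ge1$, and let $C_2u=C_2^Tu=0$ with $u\ne0$. By diagonalizing the symmetric matrix $-(C_2+C_2^T)$ under congruence, write it as $YY^T$ with the columns of $Y$ in its range. Then $(Y,C_2)\in\mathcal N_b$ and $u^TY=0$.

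The row spaces of $F_I(Y,C_2)$ and $F_I'(0,0)$ both contain $\sum_iu_i\xi_{2a+i}$. Since $K$ is admissible, $q_I(C_2)=0$. So $q_I$ vanishes on $\mathcal Z_b$, and each block has rank at least $\binom{2b}b$ by Proposition 4.5. This proves the first bound.

Finally, $\binom{2a}a\ge4^a/\sqrt{4a+1}$ by induction on $a$, since $(2a+1)^2(4a+5)\ge(2a+2)^2(4a+1)$. The second bound follows from $\sqrt{(4a+1)(4b+1)}\le2m+1$. □

**Theorem 4.2** *Let $1\le m<n$ and $s:=\min\{m,\lfloor(n-m-1)/2\rfloor\}$. Then*
$$\frac{2^{m+s}}{2s+1}\le N_*(m,n)\le\sum_{j=0}^m\binom\rho j.\tag{15}$$
*In particular, the following hold.*

*(i) If $m<n\le3m+2$, then $2^\rho/(n-m)\le N_*(m,n)\le2^\rho$.*

*(ii) Let $m\to\infty$ with $m<n$ and $n/m\to\alpha\in[1,\infty)$. If $\alpha\le3$, then $\log_2N_*(m,n)/(m+n)\to1/2$. If $\alpha>3$, then the upper limit of this ratio is less than $1/2$.*

*The lower bounds and part (ii) also hold for real symmetric descriptions.*

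**Proof.** The upper bound in (15) is Proposition 4.1. Since $n-m\ge2s+1$, Proposition 4.2 gives
$$N_*(m,n)\ge2^{m-s}N_*(s,n-m+s)\ge2^{m-s}N_*(s,3s+1).$$
For $s\ge1$, Proposition 4.3 and Theorem 4.1 give $N_*(s,3s+1)\ge4^s/(2s+1)$. For $s=0$, this holds by convention. Thus (15) is proved.

If $n\le3m+2$, then $m+s=\rho$, which gives (i). If $\alpha\le3$, then $(m+s)/(m+n)\to1/2$, which gives the first assertion of (ii).

If $\alpha>3$, then $m/\rho\to2/(1+\alpha)<1/2$. For large $m$, the sum in (15) is at most $2^{\rho\,h_2(m/\rho)}$, where $h_2$ is the binary entropy function. Since $h_2(2/(1+\alpha))<1$, the second assertion follows. Passing to real matrices changes the least order by a factor between one and two. □

## 5 Conclusions

We have measured how far the embedding (2) extends beyond the spectral norm cone when no auxiliary variables are allowed. For $m\ge2$ it is optimal for that cone. For $k<m$ and $k=o(\sqrt n)$, its $k$-th exterior power is asymptotically optimal for the Ky Fan cone. For the nuclear norm cone, the spin description is optimal within a factor $n-m$ when $m<n\le3m+2$, and it is exponentially too large at every fixed aspect ratio above three.

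Two problems remain open. First, we have not determined $N_k(m,n)$ exactly for $2\le k<m$. Second, the lower bound in (15) stops growing with $n$ beyond $n=3m+1$, so we do not know whether the truncated spin description is nearly optimal for wider matrices. In particular, for fixed $m\ge2$, we do not know the exponent of $n$ in $N_*(m,n)$.

## 6 Appendix

**Proof of Proposition 4.3:** Put $n:=3m+1$, and let $L$ represent the nuclear norm with order $N$. Let $\mathcal V:=\{Q\in\mathbb R^{m\times n}\mid QQ^T=I\}$. For $Q\in\mathcal V$ and $P\succ0$, we have $\|PQ\|_*=\operatorname{Tr}(P)$. By Lemma 2.2, the system
$$L(PQ)v=\operatorname{Tr}(P)\,v\quad\text{for all real symmetric }P\tag{16}$$
has a nonzero solution for every $Q\in\mathcal V$.

Let $P$ run over a basis of the symmetric matrices. Then (16) is a finite linear system whose coefficients are affine in $Q$, and its largest rank $r$ on $\mathcal V$ is less than $N$. Choose an $r\times r$ minor that does not vanish identically on $\mathcal V$, and one further column. Cramer's rule gives a polynomial vector $v(Q)$ that is not identically zero on $\mathcal V$. It solves (16) on all of $\mathcal V$, because all minors of order $r+1$ vanish there.

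Let $\bar v$ be obtained from $v$ by conjugating its coefficients, and define the polynomial
$$K_0(Q,Q'):=\sum_{j=1}^Nv_j(Q)\,\bar v_j(-Q').$$
On $\mathcal V\times\mathcal V$ it equals $v(-Q')^*v(Q)$. Taking $Q'=-Q$ shows that it is not identically zero there.

Suppose that $Q,Q'\in\mathcal V$ and $u^TQ=u^TQ'$ for a real unit vector $u$. By (16), the Hermitian matrix $L(uu^TQ)$ acts as $1$ on $v(Q)$ and as $-1$ on $v(-Q')$. Hence $K_0(Q,Q')=0$. With $E:=[I\ \ 0]$, it follows that
$$K_0\big(gEh,\ gE\operatorname{diag}(1,h')h\big)=0\tag{17}$$
for all real $g\in SO(m)$, $h\in SO(n)$ and $h'\in SO(n-1)$. By Zariski density, (17) also holds for the complex groups.

Now let $Q$ and $Q'$ be complex, with $QQ^T=Q'Q'^T=I$ and $u^TQ=u^TQ'$ for some $u$ with $u^Tu\ne0$. Choose $g\in SO(m,\mathbb C)$ with first column proportional to $u$. Then $g^TQ$ and $g^TQ'$ have orthonormal rows and the same first row. Completing these rows to orthonormal bases, which can be given determinant one because $m<n$, shows that $(Q,Q')$ has the form in (17). Thus $K_0(Q,Q')=0$.

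Equip $\mathbb C^m\times\mathbb C^n$ with the form $u\cdot u'-x\cdot x'$, and write $F=[F_1\ \ F_2]$ accordingly. If $F\in\Omega$ and $F_1$ is invertible, then $Q=F_1^{-1}F_2$ satisfies $QQ^T=I$. For $c:=\deg v$, define
$$K(F,F'):=(\det F_1\det F_1')^c\,K_0(F_1^{-1}F_2,\ F_1'^{-1}F_2').$$
This is a nonzero element of $\mathcal P_c\otimes\mathcal P_c$ of rank at most $N$. It vanishes whenever $F_1$ and $F_1'$ are invertible and the two row spaces share a vector $(u,x)$ with $u\cdot u\ne0$.

It remains to remove these open conditions. Fix $F_0\in\Omega$. By transitivity, the pairs with intersecting row spaces are exactly the pairs
$$(gF_0\theta,\ g'F_0\delta\theta),$$
where $g,g'\in GL(m,\mathbb C)$, $\theta,\delta\in SO(4m+1,\mathbb C)$, and $\delta$ fixes the first row of $F_0$. This parameter space is irreducible. The open conditions, imposed on $F_1$, $F_1'$ and the first row of $F_0\theta$, hold on a nonempty and hence dense subset of it. So $K$ vanishes on all intersecting pairs, and $K$ is admissible. □

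**Proof of Lemma 4.1:** We may assume that the ordering is $1,\dots,b$. Put $R_t:=\{t+1,\dots,b\}$. For $t=0,1,\dots$, we construct a set $H_t\subseteq[t]$, a subspace $U_t\subseteq\mathbb C^b$, and a nonzero polynomial $q_t$ in the submatrix $G$ of $C$ formed by the rows in $R_t$. They will satisfy the following conditions.

(a) $\dim U_t=b-t+|H_t|$, and $u\mapsto u_{R_t}$ maps $U_t$ onto $\mathbb C^{R_t}$.

(b) $q_t(G)=0$ whenever $Gu=0$ and $u_{R_t}^TG=0$ for some $u\in U_t$ with $u_{R_t}\ne0$.

(c) Every monomial of $q_t$ becomes a monomial of $q$ after multiplication by a suitable monomial in the first $t$ rows that has positive degree in each row of $[t]\setminus H_t$.

Start with $H_0:=\emptyset$, $U_0:=\mathbb C^b$ and $q_0:=q$. Stop as soon as $t+|H_t|\ge b-1$.

Suppose that the construction has not stopped at $t$. Write $G=[z;G']$, where $z$ is row $t+1$. Let $\widehat q(z,G')$ be the nonzero homogeneous part of $q_t$ of largest degree in $G'$. We claim that
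$$\widehat q(z,G')=0\tag{18}$$
whenever some $u\in U_t$ satisfies
$$u':=u_{R_{t+1}}\ne0,\qquad zu=0,\qquad G'u=0,\qquad u'^TG'=0 .$$
To see this, choose $\omega$ with $u'^T\omega=1$, and put $G_\tau:=\tau G'-u_{t+1}\omega z$. Then $G_\tau u=0$ and $u_{t+1}z+u'^TG_\tau=0$. By (b), $q_t([z;G_\tau])=0$ for all $\tau$. The coefficient of the highest possible power of $\tau$ is $\widehat q(z,G')$, which proves (18).

*Case 1: $\widehat q$ does not depend on $z$.* Put
$$q_{t+1}:=\widehat q,\qquad U_{t+1}:=U_t,\qquad H_{t+1}:=H_t\cup\{t+1\}.$$
Conditions (a) and (c) are immediate, and (b) follows from (18) with $z=0$.

*Case 2: $\widehat q$ depends on $z$.* For a generic row vector $z_0$, put
$$q_{t+1}:=\widehat q(z_0,\cdot)-\widehat q(0,\cdot)\ne0,\qquad U_{t+1}:=\{u\in U_t\mid z_0u=0\},\qquad H_{t+1}:=H_t .$$
The kernel of the projection $U_t\to\mathbb C^{R_{t+1}}$ has dimension $|H_t|+1$, and $z_0$ does not vanish on it. This gives (a). Condition (b) follows from (18) with $z=z_0$ and with $z=0$. Each monomial of $q_{t+1}$ occurs in $q_t$ multiplied by a nonconstant monomial in $z$, which gives (c).

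At each step, $t+|H_t|$ increases by one or two. So when the construction stops, the number $h:=|H_t|$ satisfies
$$b-1\le t+h\le b.$$
In particular, $H_t\subseteq[t]\subseteq[b-h]$.

Fix $i\in R_t$, and let $G$ be generic among the matrices whose row $i$ is zero. The kernel of the projection $U_t\to\mathbb C^{R_t}$ has dimension $h\ge|R_t|-1$. Hence the other $|R_t|-1$ rows of $G$ are linearly independent as functionals on this kernel. By (a), there is then a vector $u\in U_t$ such that $Gu=0$ and $u_{R_t}$ is the unit vector indexed by $i$. Condition (b) gives $q_t(G)=0$.

Thus $q_t$ vanishes whenever row $i$ is zero, so every monomial of $q_t$ has positive degree in row $i$. This holds for all $i\in R_t$. By (c), the polynomial $q$ covers $[b]\setminus H_t$. □
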